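# Asymptotically Tight Competitive Ratios for the Submodular Partition Matroid Secretary Problem with $d$-wise Independent Arrival Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman, Naor and Schwartz improved the competitive ratios of three monotone submodular secretary problems by giving the secretaries independent uniform arrival times. We ask how far this independence can be weakened. In our model every $d \ge 2$ arrival times are independent and uniform, and the algorithm must work for every such distribution without being told which one is used. Pairwise independence suffices for a constant ratio under a cardinality or a knapsack constraint. It also suffices under a partition matroid constraint if the objective is linear. We show that a monotone submodular objective changes the picture. For partition matroids with $k$ parts and one hire per part, the best competitive ratio is $\Theta(\ln\ln x/\ln x)$, where $x=\max\{16,k/d\}$. Thus, a constant ratio is possible if and only if $d=\Omega(k)$. The impossibility result holds for algorithms with unlimited computation, and the matching algorithm makes polynomially many oracle queries.

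## 1 Introduction

In the classical secretary problem, candidates are interviewed in a random order, and each must be hired or dismissed on the spot. The best candidate can be hired with probability $1/e$ [11]. In the submodular variants of the problem [5, 15], one hires a feasible set of secretaries, whose value is given by a submodular function.

Feldman, Naor and Schwartz [12] studied three variants with a monotone objective. The constraint is a partition matroid in the first (SPMS), a cardinality bound in the second (SCS) and a knapsack in the third (SKS). Their main tool is to generate the random order from independent uniform arrival times in $[0,1)$.

Their proofs draw on this independence to very different degrees. The analysis of SKS is built around Chebyshev's inequality. The analysis of SPMS conditions on the arrival times of all the secretaries outside one part, and needs the times inside the part to remain uniform and independent. One would like to strengthen the SPMS result so that it, too, relies only on the independence of a few secretaries at a time.

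For a linear objective this is easy. In each part, wait until time $1/2$ and then hire the first secretary who beats all earlier members of the part. The best member is hired whenever it arrives after time $1/2$ and the second best arrives before time $1/2$. Under pairwise independence this has probability $1/4$.

We show that nothing similar is possible for SPMS. Suppose that the valuable secretary of a part is preceded by a sequence of decoys, of rapidly increasing values and unknown length. An algorithm can then only guess where the sequence ends. With a linear objective the decoys would be fixed secretaries, and pairwise independence would often put them in the wrong order. A submodular function is more flexible. It can recognize, from the set of secretaries that have arrived, which of exponentially many schedules is in use. It can then turn whoever precedes the valuable secretary in that schedule into a decoy.

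An algorithm is *$\alpha$-competitive under $d$-wise independence* if its expected value is at least $\alpha$ times the offline optimum, for every objective and every distribution of arrival times in which any $d$ times are independent and uniform. The distribution may depend on the objective, and is not revealed to the algorithm.

### 1.1 Our Results

Let $k$ be the number of parts, and let $d\ge2$. Throughout the paper,
$$x=\max\{16,\;k/d\}.$$

Our main result is that every algorithm for SPMS has competitive ratio $O(\ln\ln x/\ln x)$ under $d$-wise independence (Theorem 3.1). In particular, for every $\varepsilon>0$ there is a $c>0$ such that no algorithm is $\varepsilon$-competitive even when every $cn$ of the $n$ arrival times are independent (Corollary 3.8).

We match this bound with an $\Omega(\ln\ln x/\ln x)$-competitive algorithm (Theorem 4.1). Hence, the best ratio is $\Theta(\ln\ln k/\ln k)$ under pairwise independence. It remains of this order for $d=k^{0.99}$, and becomes constant only when $d=\Omega(k)$. We make no attempt to optimize constants.

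The other two problems of [12], like the linear version of SPMS, keep a constant ratio under pairwise independence. This follows from known arguments, which we recall in Appendix A. Table 1 collects these bounds.

**Table 1:** Best competitive ratios. All objectives are monotone.

| Problem | Uniformly random order | $d$-wise independent times, $d\ge 2$ |
|---|---|---|
| SPMS | $1/e$ [1] | $\Theta(\ln\ln x/\ln x)$ (Theorems 3.1 and 4.1) |
| SPMS, linear objective | $1/e$ | at least $1/4$ (folklore) |
| SCS and SKS | $\Theta(1)$ [5, 12] | $\Theta(1)$ (Appendix A) |

### 1.2 Related Work

Gupta et al. [15] gave the first constant ratio for SPMS, and Feldman et al. [12] raised it to $(1-\ln 2)/2$. Later work treated wider classes of matroids [13, 17, 18]. Recently, Abdi et al. [1] obtained the optimal ratio $1/e$ for monotone objectives on every matroid. All these results assume a uniformly random order. The constant of [12] has thus been improved as far as possible, and our results determine how far the assumption can be relaxed.

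The closest work is that of Kesselheim, Kleinberg and Niazadeh [16]. They introduced block independence, a discretized and approximate form of $d$-wise independence, and asked which guarantees of online algorithms survive it. They gave positive answers for the classical and multiple-choice secretary problems, and a negative answer for one particular matching algorithm. They also proved that the classical problem requires arrival orders of entropy $\Omega(\log\log n)$. Our negative answer applies to all algorithms, under exact independence of any order $d=o(k)$.

Limited independence of *values*, rather than of arrival times, was studied by Dughmi, Kalayci and Patel [10]. Using geometric levels of weights, they showed a logarithmic loss for prophet inequalities with linear objectives on binary matroids. In their setting partition matroids lose only a constant. Chekuri, Ueltzen and Vondrák [9] showed that the support of a distribution with bounded independence may contain no good solution for unconstrained non-monotone submodular maximization. Bradac et al. [6] studied secretary problems, including partition matroids, in which some arrival times are adversarial and the rest are fully independent.

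We borrow several tools. The correction of an almost $d$-wise independent distribution follows Alon, Goldreich and Mansour [2]. Encoding many random sets in one submodular function is in the spirit of Balcan and Harvey [4], although our construction is different. Our algorithm uses the simulated greedy method [13, 18], a doubling rule from streaming algorithms [7, 8], and a random threshold as in [3].

**Organization.** Section 2 sets up the model and the notation. Section 3 proves the impossibility result, and Section 4 gives the matching algorithm.

## 2 Preliminaries

An instance of SPMS with $d$-wise independent arrival times has three components.

- A set $\mathcal S$ of $n$ secretaries, partitioned into parts $G_1,\dots,G_k$. A set is *feasible* if it has at most one member in each part.
- A normalized, monotone and submodular function $f:2^{\mathcal S}\to\mathbb R_{\ge0}$.
- A joint distribution of arrival times. Each time is uniform in $[0,1)$, and any $d$ or fewer times are mutually independent.

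We always assume $d\ge2$, so the times are distinct with probability 1. The algorithm knows $k$ and $d$. When a secretary arrives, the algorithm sees its arrival time and its part, may query $f$ on sets of secretaries that have arrived, and must irrevocably hire or reject it. The hired set $R$ must stay feasible. A part is *free* as long as none of its members has been hired.

Let $OPT$ be an optimal feasible set, and let $\mathrm{opt}=f(OPT)$, which we assume is positive. We write $f_s(R)=f(R\cup\{s\})-f(R)$, $(y)_+=\max\{y,0\}$ and $[L]=\{1,\dots,L\}$. For weights $w$, the total weight of a set $A$ is $w(A)$. As in [12], ties between marginal values are broken by an order that is independent of the arrival times.

We use two standard facts.

- **(F1)** Build a set $A$ one element at a time, and let $w(s)$ be the marginal value of $s$ when it is added. Then $f(A)=w(A)$, and $f(A')\ge w(A')$ for all $A'\subseteq A$.
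- **(F2)** $f(A)\le f(R)+\sum_{s\in A}f_s(R)$ for all sets $A$ and $R$.

The procedure $\mathrm{Greedy}_\ell(X)$ starts with the empty set, and repeatedly adds the member of $X$ of largest marginal value among the parts it has not used. It stops after $\ell$ steps, or when no such member exists. Its output has at least half the value of any feasible subset of $X$ of size at most $\ell$ [14].

**Lemma 2.1.** *Suppose $f(\{s\})\le\mathrm{opt}/144$ for all $s\in OPT$, and let $X$ be the set of secretaries arriving before time $1/3$. With probability at least $17/18$, both $f(OPT\cap X)\ge\mathrm{opt}/6$ and $f(OPT\setminus X)\ge\mathrm{opt}/2$.*

*Proof.* Assign weights to $OPT$ as in (F1), in a fixed order. Then $w(OPT\cap X)$ has mean $\mathrm{opt}/3$. By pairwise independence, its variance is at most $\frac29\cdot\mathrm{opt}^2/144$. By Chebyshev's inequality, it lies in $[\mathrm{opt}/6,\mathrm{opt}/2]$ with probability at least $17/18$. Now apply (F1). □

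We call the arrival times *balanced* when the two inequalities of the lemma hold.

## 3 $O(\ln\ln x/\ln x)$ Hardness for SPMS

This section is devoted to the following theorem.

**Theorem 3.1.** *If an algorithm for SPMS with $k$ parts is $\alpha$-competitive under $d$-wise independence, then $\alpha=O(\ln\ln x/\ln x)$. This holds even if the algorithm knows the partition in advance, and has unlimited computation and unlimited queries to sets of arrived secretaries.*

We construct a random instance with $L=\Theta(\ln x/\ln\ln x)$ levels of value. Each level contributes about 1 to the optimum, while any algorithm collects $O(1)$ in total.

### 3.1 Masking Small Sets

Our building blocks are submodular functions that behave well on large sets, but may be very negative on small ones. The next lemma repairs such a function at a small cost.

**Lemma 3.2.** *Let $m\ge1$ be an integer, let $K>0$, and let $\chi(t)=\min\{1,(t-m-1)_+/m\}$. There is a function $g:\mathbb Z_{\ge0}\to[0,6Km]$, depending only on $m$ and $K$, with the following property. Let $u:2^{\mathcal S}\to\mathbb R$ be monotone and submodular, and suppose that*

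1. *$u(S)\ge0$ and $u_s(S)\le K$ for all $s$, whenever $|S|\ge m$;*
2. *$u(S)\le Km$ whenever $|S|=m$.*

*Then $S\mapsto g(|S|)+\chi(|S|)\,u(S)$ is normalized, monotone and submodular.*

*Proof.* Let $c_m=K+2K/m$, let $c_t=2K/m$ for $m<t<2m$, and let $c_t=0$ otherwise. Define $g(0)=0$ and $g(t+1)-g(t)=\sum_{t'\ge t}c_{t'}$. These increments lie in $[0,3K]$ and vanish for $t\ge2m$. Hence $g$ is nondecreasing and at most $6Km$.

The function $\varphi(S)=\chi(|S|)u(S)$ is zero when $|S|\le m+1$. On larger sets it is a product of nonnegative monotone functions. This proves normalization and monotonicity.

Fix a set $S$ of size $t$ and distinct $a,b\notin S$. For a set function $F$, write
$$\Delta F=F(S\cup\{a,b\})-F(S\cup\{a\})-F(S\cup\{b\})+F(S).$$
A function is submodular if and only if all these differences are nonpositive. Expanding gives
$$\begin{aligned}\Delta\varphi={}&\chi(t+2)\,\Delta u+[\chi(t+2)-\chi(t+1)]\,[u_a(S)+u_b(S)]\\&+[\chi(t+2)-2\chi(t+1)+\chi(t)]\,u(S).\end{aligned}$$
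The first term is nonpositive. The second is at most $2K/m$ for $m\le t<2m$, and is zero otherwise. The third is $u(S)/m\le K$ for $t=m$, is $-u(S)/m\le0$ for $t=2m$, and is zero otherwise. Thus $\Delta\varphi\le c_t$, whereas $g(t+2)-2g(t+1)+g(t)=-c_t$. □

### 3.2 The Instance

**Parameters.** We may assume that $k/d$ exceeds a large absolute constant, since otherwise the theorem is trivial. Let $L$ be the largest integer with $L^{16(L+1)}\le k/d$. Then $L$ is large, $L=\Theta(\ln x/\ln\ln x)$, and $\ln(k/d)\le L^2$. Set
$$N=L^4,\qquad \Lambda=L^7,\qquad B=L^{16}.$$
Every part has $N$ secretaries, so $n=kN$. For each *level* $j\in[L]$, set
$$v_j=B^j/k,\qquad D_j=\lceil L^3kB^{-j-1}\rceil,\qquad m_j=8ND_j.$$
Since $kB^{-L-1}\ge d$, we have
$$L^3d\le D_j\le2L^3kB^{-j-1}\qquad\text{and}\qquad 2m_j<k.\tag{1}$$

Divide $[0,1)$ into $q$ equal *slots*, where $q$ is a power of two with $L^9\le q<2L^9$. Writing slot numbers in binary, we identify the assignments of slots to secretaries with the group $(\mathbb Z_2^{\log_2q})^{\mathcal S}$. Let $\Psi$ be the set of nontrivial characters of this group that depend on at most $d$ secretaries. These characters take values $\pm1$, and $|\Psi|\le(enq/d)^d\le e^{2dL^2}$. Set $M=L^4|\Psi|^2$. By (1),
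$$\ln M\le dL^3\le D_j\qquad\text{for all }j.\tag{2}$$

**Valuable secretaries.** Independently for each part $G_i$, choose a uniformly random member $o_i$ and an independent *height* $h_i\in\{0,\dots,L\}$, where $\Pr[h_i=j]=B^{-j}$ for $j\in[L]$. Define
$$O_j=\{o_i:h_i=j\},\qquad w(S)=\sum_{j=1}^Lv_j\,|S\cap O_j|,\qquad W=w(\mathcal S).$$
Then $\mathbb E[W]=L$ and $\mathrm{Var}[W]\le\sum_jB^j/k\le1$. Consequently, every event $E$ satisfies
$$\mathbb E[W\cdot\mathbf 1_E]\le L\Pr[E]+\mathbb E|W-L|\le L\Pr[E]+1.\tag{3}$$

**Schedules and decoys.** Choose *schedules* $T_1,\dots,T_M$ uniformly from $[0,1)^{\mathcal S}$, independently of each other and of the choices above. Fix $\sigma\in[M]$ and a part $G_i$. List the part as $e_1,\dots,e_N$ in increasing order of $T_\sigma$, and let $P$ be the position of $o_i$. Call $P$ *regular* if $L\le P\le N-L$. For $j\in[L]$, define
$$z_{\sigma,i,j}=\begin{cases}e_{P-h_i+j}&\text{if $P$ is regular and }j<h_i,\\ e_{N-L+j}&\text{otherwise,}\end{cases}\qquad\qquad Z_{\sigma,j}=\{z_{\sigma,i,j}:i\in[k]\}.$$
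The first case describes the decoys, which are the $h_i-1$ immediate predecessors of $o_i$. In the second case the secretary is one of the last $L$ in its part.

The sets $Z_{\sigma,j}$ are defined using the valuable secretaries. Nevertheless, on their own they carry no information about them.

**Lemma 3.3.** *Condition on any values of $(h_i,o_i)_{i\in[k]}$. The tuples $(z_{\sigma,i,1},\dots,z_{\sigma,i,L})$ are independent over the pairs $(\sigma,i)$, and each is a uniformly random sequence of $L$ distinct members of $G_i$.*

*Proof.* Each tuple is determined by the restriction of $T_\sigma$ to $G_i$, which gives independence. Its entries are distinct, because decoys exist only when $P\le N-L$, and occupy distinct positions before $P$.

The distribution of the tuple is invariant under the permutations of $G_i$ that fix $o_i$. These permutations have $L+1$ orbits on sequences of distinct members: either $o_i$ is in a given coordinate $j$, or it is absent. The secretary $o_i$ is in coordinate $j$ exactly when $P=N-L+j$, which has probability $1/N$. So every orbit has the same probability as under the uniform distribution. □

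**The objective.** For $j\in[L]$, let
$$u_j(S)=|S\cap O_j|+\Lambda D_j-\sum_{\sigma=1}^M\big(D_j-|S\cap Z_{\sigma,j}|\big)_+.$$
This function is monotone and submodular, since $-(D-y)_+=\min\{y,D\}-D$. Let $g_j$ and $\chi_j$ be the functions of Lemma 3.2 for $m=m_j$ and $K=2\Lambda$. The objective is
$$f(S)=\sum_{j=1}^Lv_j\big[g_j(|S|)+\chi_j(|S|)\,u_j(S)\big].\tag{4}$$

Let $a_\sigma=\lfloor qT_\sigma\rfloor$ be the slot assignment of schedule $\sigma$. For $\psi\in\Psi$, let $b_\psi=\frac1M\sum_\sigma\psi(a_\sigma)$. We call the random choices *valid* if the following two conditions hold.

- **(V1)** For every $j$ and every $S$ with $|S|\ge m_j$, at most $\Lambda$ indices $\sigma$ satisfy $|S\cap Z_{\sigma,j}|<D_j$.
- **(V2)** $\sum_{\psi\in\Psi}|b_\psi|\le1/L$.

**Lemma 3.4.** *The choices are valid with probability at least $1-2/L$.*

*Proof.* It suffices to check (V1) for sets of size exactly $m_j$. Fix $j$ and such a set $S$. By Lemma 3.3, the variables $Y_\sigma=|S\cap Z_{\sigma,j}|$ are independent. Each is a sum of independent indicators, and has mean $m_j/N=8D_j$. Therefore,
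$$\Pr[Y_\sigma<D_j]\le e^{D_j}\,\mathbb E[e^{-Y_\sigma}]\le e^{D_j-8(1-1/e)D_j}\le e^{-4D_j}.$$
By (2), the probability that this happens for at least $\Lambda$ indices is at most $M^\Lambda e^{-4D_j\Lambda}\le e^{-3D_jL^7}$. The number of sets $S$ is at most
$$(en/m_j)^{m_j}\le(k/d)^{8ND_j}\le e^{8D_jL^6}.$$
So (V1) fails with probability at most $Le^{-L^7}\le1/L$.

The assignments $a_\sigma$ are independent and uniform, so $\mathbb E[b_\psi^2]=1/M$. Hence $\mathbb E\sum_\psi|b_\psi|\le|\Psi|/\sqrt M=L^{-2}$. By Markov's inequality, (V2) fails with probability at most $1/L$. □

**Lemma 3.5.** *For valid choices, $f$ is normalized, monotone and submodular. Moreover, $\mathrm{opt}\ge W$, and $f(S)\le w(S)+1$ for every set $S$.*

*Proof.* Always $u_j(S)\le|S\cap O_j|+\Lambda D_j$, which is at most $2\Lambda m_j$ when $|S|=m_j$. If $|S|\ge m_j$, then (V1) shows that $u_j(S)\ge|S\cap O_j|$, and that every marginal of $u_j$ at $S$ is at most $1+\Lambda$. So Lemma 3.2 applies to every term of (4).

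The set $\{o_1,\dots,o_k\}$ is feasible, and $\chi_j(k)=1$ for all $j$ by (1). Its value is therefore at least $W$. Finally, $g_j\le12\Lambda m_j$, so (1) gives
$$f(S)-w(S)\le\sum_{j=1}^L13\Lambda m_jv_j\le L\cdot\frac{208L^{14}}{B}\le1.\qquad\square$$

**The arrival times.** Given valid choices, we draw a slot assignment $a$ as follows.

- With probability $1-1/L$, choose $\sigma\in[M]$ uniformly and let $a=a_\sigma$. We call this a *scheduled run*.
- With probability $1/L$, draw $a$ with density $1-(L-1)\sum_{\psi\in\Psi}b_\psi\psi(a)$ relative to the uniform distribution.

Secretary $s$ then arrives at time $(a(s)+U_s)/q$, where the $U_s$ are fresh independent uniform variables in $[0,1)$.

**Lemma 3.6.** *For all valid choices, these arrival times are uniform and $d$-wise independent.*

*Proof.* The density in the second case has mean 1, and is nonnegative by (V2). Characters are orthonormal, so each $\psi\in\Psi$ has mean $-(L-1)b_\psi$ in that case. Its overall mean is
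$$\Big(1-\frac1L\Big)b_\psi-\frac{L-1}{L}\,b_\psi=0.$$
A distribution on a finite abelian group is uniform if all its nontrivial characters have mean zero. Hence the slots of any $d$ secretaries are independent and uniform, and so are their times. □

### 3.3 Analysis of One Part

Fix an algorithm. Given its random bits, we may view it as a map from histories to decisions. A history consists of the arrived secretaries, their times, and the values of the objective on all their subsets. We extend the map to histories that no legal instance produces by rejecting, and we also reject whenever a hire would be infeasible. The algorithm can then be run with any set function as its oracle.

We now consider a scheduled run, *without* conditioning on validity. The schedules play symmetric roles, so we may assume that $\sigma=1$. Give each secretary $s$ the *marks*
$$\mu_j(s)=\mathbf 1[s\in O_j]+\mathbf 1[s\in Z_{1,j}],\qquad j\in[L],$$
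and define
$$\tilde u_j(S)=\sum_{s\in S}\mu_j(s)+(\Lambda-1)D_j-\sum_{\sigma=2}^M\big(D_j-|S\cap Z_{\sigma,j}|\big)_+.$$
Comparing the definitions shows that
$$\tilde u_j(S)=u_j(S)\qquad\text{whenever }|S\cap Z_{1,j}|\le D_j.\tag{5}$$

Let $\tilde f$ be given by (4) with $\tilde u_j$ in place of $u_j$. Let $\tilde R$ be the output of the algorithm with the oracle $\tilde f$, using the same times and random bits. This oracle treats a decoy and a valuable secretary of the same level identically.

**Lemma 3.7.** *For every part $G_i$, $\mathbb E[w(\tilde R\cap G_i)]\le3/k$.*

*Proof.* Let $e_1,\dots,e_N$ and $P$ refer to $G_i$ under $T_1$. The position $P$ is irregular with probability at most $2L/N\le1/L$. Two members of $G_i$ share a slot with probability at most $N^2/q\le1/L$. Both events are independent of $h_i$, and $\mathbb E[w(G_i)]=L/k$. So these two events contribute at most $2/k$.

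For the remaining contribution, condition on:

- the schedule $T_1$, the variables $U_s$ and the random bits of the algorithm;
- the pairs $(h_{i'},o_{i'})$ for all $i'\ne i$;
- the sets $Z_{\sigma,j}$ for all $\sigma\ge2$ and all $j$.

Lemma 3.3 applies to the schedules $\sigma\ge2$ also given $T_1$, so the sets in the last item are independent of $(h_i,o_i)$ and the first two items taken together. Hence $(h_i,o_i)$ keeps its original distribution. In particular, $P$ is uniform in $[N]$ and independent of $h_i$.

The conditioning fixes all arrival times, and it fixes everything in $\tilde f$ except the marks in $G_i$. Assume that the slots in $G_i$ are distinct, so that $e_1,\dots,e_N$ arrive in this order.

For $0\le r\le N-L$, define *reference run $r$* by setting $\mu_j(e_{r+j})=1$ for all $j\in[L]$, and setting all other marks in $G_i$ to zero. Let $y_{r,j}\in\{0,1\}$ indicate whether this run hires $e_{r+j}$. The conditioning determines these numbers, and feasibility gives $\sum_jy_{r,j}\le1$.

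Suppose that $h_i=j\ge1$ and that $P$ is regular, and let $r=P-j$. The true marks of $e_1,\dots,e_P$ are exactly their marks in reference run $r$. Indeed, $e_{r+1},\dots,e_{r+j-1}$ are the decoys, $e_{r+j}=o_i\in O_j$, and every other marked member of $G_i$ has a position larger than $N-L\ge P$. So the two runs have the same history up to and including the arrival of $o_i$. Thus $o_i\in\tilde R$ if and only if $y_{r,j}=1$.

The conditional contribution of the regular positions is therefore at most
$$\sum_{r=0}^{N-L}\sum_{j=1}^L\frac{B^{-j}}N\,v_j\,y_{r,j}=\frac1{kN}\sum_{r=0}^{N-L}\sum_{j=1}^Ly_{r,j}\le\frac1k.\qquad\square$$

### 3.4 Analysis of the Whole Solution

It remains to show that the true oracle agrees with $\tilde f$ until almost all the time has passed.

*Proof of Theorem 3.1.* We continue with the scheduled run with $\sigma=1$. Call a secretary *early* if it arrives before time $1-1/L$. Let $E$ be the event that some $Z_{1,j}$ has more than $D_j$ early members.

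In a given part, the number of secretaries with $T_1(s)\ge1-1/(2L)$ is binomial with mean $L^3/2$. None of them is early, since the arrival time of $s$ is within $1/q$ of $T_1(s)$. By the Chernoff bound, there are fewer than $L$ of them with probability at most $e^{-L^3/16}\le B^{-L-1}$. If there are at least $L$, then $z_{1,i,j}$ can be early only if it is a decoy, which requires $h_i>j$. Hence the expected number of early members of $Z_{1,j}$ is at most
$$k\,(2B^{-j-1}+B^{-L-1})\le3D_j/L^3.$$
Markov's inequality and a union bound give $\Pr[E]\le3/L^2\le1/L$.

Outside $E$, equation (5) shows that the runs with $f$ and $\tilde f$ make the same decisions on all early secretaries. The arrival time of $o_i$ is uniform and independent of $h_i$, so the secretaries that are not early have expected weight $\mathbb E[W]/L=1$. By Lemma 3.7 and (3), the output $R$ of a scheduled run satisfies
$$\mathbb E[w(R)]\le\mathbb E[w(\tilde R)]+\mathbb E[W\cdot\mathbf 1_E]+1\le3+2+1=6.$$

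Now use the full arrival distribution. By Lemmata 3.5 and 3.6, all valid choices give legal instances with $\mathrm{opt}\ge W$ and $f(R)\le w(R)+1$. An unscheduled run has probability $1/L$, and in it $w(R)\le W$. So an $\alpha$-competitive algorithm satisfies
$$\alpha\cdot\mathbb E[W\cdot\mathbf 1_{\text{valid}}]\le\mathbb E[f(R)\cdot\mathbf 1_{\text{valid}}]\le1+6+\frac{\mathbb E[W]}L=8.$$
By Lemma 3.4 and (3), $\mathbb E[W\cdot\mathbf 1_{\text{valid}}]\ge L-3$. Therefore $\alpha\le8/(L-3)=O(\ln\ln x/\ln x)$. □

**Corollary 3.8.** *For every $\varepsilon>0$ there is a $c>0$ such that, for infinitely many $n$, no algorithm for SPMS with $n$ secretaries is $\varepsilon$-competitive under $cn$-wise independence.*

*Proof.* Fix a large $L$ with $8/(L-3)<\varepsilon$. For any $d\ge2$, take $k=dL^{16(L+1)}$. The instances above have $n=kL^4$ secretaries, so $d/n$ depends only on $L$. □

## 4 $\Omega(\ln\ln x/\ln x)$-Competitive Algorithm for SPMS

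Our algorithm runs one of three algorithms, chosen uniformly at random. The first handles instances in which $O(d)$ secretaries provide a constant fraction of the optimum. The second guesses a value threshold. It does well unless many parts contain two secretaries of similar value. In that case the third algorithm uses one of the two to estimate the value of the other.

**Theorem 4.1.** *For all $k\ge1$ and $d\ge2$, there is an algorithm for SPMS with $k$ parts that makes polynomially many oracle queries and is $\Omega(\ln\ln x/\ln x)$-competitive under $d$-wise independence.*

Let
$$\ell=\min\{k,\max\{1,\lfloor d/256\rfloor\}\},\qquad\lambda=2\lceil\log_2(768k/\ell)\rceil.$$
Notice that $\lambda=\Theta(\ln x)$. Let $\mathrm{opt}_\ell$ be the largest value of a feasible set of at most $\ell$ secretaries.

### 4.1 Algorithm for Small Solutions

> **Sampling Algorithm:**
> 1. If $d<256$, wait until time $1/2$, hire the first secretary whose singleton value beats all earlier ones, and stop.
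> 2. Otherwise, reject the set $X$ of secretaries arriving before time $3/4$.
> 3. Call a later secretary $s$ a *candidate* if $s\in\mathrm{Greedy}_\ell(X\cup\{s\})$. Hire every candidate whose part is free.

This is the simulated greedy method of [13, 18]. The point of the next proof is that its analysis usually inspects only $O(\ell)$ arrival times.

**Lemma 4.2.** *The Sampling Algorithm has $\mathbb E[f(R)]\ge\mathrm{opt}_\ell/50$.*

*Proof.* If $d<256$, then $\ell=1$. The argument from the introduction shows that the best singleton is hired with probability at least $1/4$. So assume $d\ge256$, which implies $d\ge256\ell$.

Consider the following scan, starting from $A=C=\varnothing$. While $|A|<\ell$, take the unscanned secretary $s$ of largest $f_s(A)$ among the parts that $A$ does not meet, and stop if there is none. Set $w(s)=f_s(A)$ and $w'(s)=f_s(A\cup C)\le w(s)$. Then put $s$ into $A$ if $s\in X$, and into $C$ otherwise.

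The final $A$ is $\mathrm{Greedy}_\ell(X)$. A secretary outside $X$ is scanned exactly when it would win some step of this greedy run, so the final $C$ is the set of candidates.

Let $C_1$ consist of the candidates that are the only candidate in their part. They are all hired. By (F1), the quantity $Y=w'(C_1)$ satisfies $Y\le f(C_1)\le f(R)$. Let $\nu$ be the number of scanned secretaries.

The variable $Y\cdot\mathbf 1[\nu\le d]$ is computed by a decision tree that inspects at most $d$ of the events $s\in X$. Each leaf of this tree has the same probability under $d$-wise independence as under full independence. It therefore suffices to bound the expectation of this variable for fully independent times. In that case, each scanned secretary enters $C$ with probability $1/4$, independently of the past.

Let $F$ be the set of secretaries that are scanned first in their parts. A member of $F$ enters $C$ with probability $1/4$. The next scanned member of its part, if there is one, enters $A$ and closes the part with probability $3/4$. Hence,
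$$\mathbb E[Y]\ge\tfrac3{16}\,\mathbb E[w'(F)].$$

After $s\in F$, the expected number of further scanned members of its part is at most $\sum_{r\ge1}4^{-r}=1/3$. Each of them has $w'$-weight at most $w(s)$, by the choice of $s$ and submodularity. Also, $\mathbb E[f(A)]=\mathbb E[w(A)]\ge\frac34\mathbb E[w(F)]$. Therefore,
$$\mathbb E[f(A)]\le\mathbb E[w'(A\cup C)]\le\mathbb E[w'(F)]+\tfrac13\mathbb E[w(F)]\le\mathbb E[w'(F)]+\tfrac49\mathbb E[f(A)].$$
By (F1) and the guarantee of greedy, $\mathbb E[f(A)]\ge\frac38\mathrm{opt}_\ell$. Together these give
$$\mathbb E[Y]\ge\tfrac3{16}\cdot\tfrac59\cdot\tfrac38\,\mathrm{opt}_\ell=\tfrac5{128}\,\mathrm{opt}_\ell.$$

Finally, $\nu$ is dominated by a sum of $\ell$ geometric variables with success probability $3/4$, so $\mathbb E[\nu^2]\le20\ell^2/9$. When $\nu>d$, subadditivity gives $Y\le\lceil\nu/\ell\rceil\,\mathrm{opt}_\ell\le2\nu^2\mathrm{opt}_\ell/(\ell d)$. Thus,
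$$\mathbb E\big[Y\cdot\mathbf 1[\nu\le d]\big]\ge\Big(\frac5{128}-\frac{40}{9\cdot256}\Big)\mathrm{opt}_\ell\ge\frac{\mathrm{opt}_\ell}{50}.\qquad\square$$

### 4.2 Algorithm for Instances without Twins

In Lemmata 4.3 and 4.4 we assume $\mathrm{opt}_\ell\le\mathrm{opt}/144$, so Lemma 2.1 applies. Both lemmata use only pairwise independence.

The two remaining algorithms reject the set $X$ of secretaries arriving before time $1/3$, and compute
$$\tau_{\max}=\frac{12\,f(\mathrm{Greedy}_k(X))}{\ell},\qquad\tau_{\min}=2^{-\lambda}\tau_{\max}.$$
For balanced times, the greedy value lies in $[\mathrm{opt}/12,\mathrm{opt}]$. Since $2^\lambda/\sqrt\lambda\ge2^{\lambda/2}\ge768k/\ell$, balanced times give
$$0<\tau_{\min}\le\frac{\mathrm{opt}}{64k\sqrt\lambda}\qquad\text{and}\qquad\tau_{\max}\ge\frac{\mathrm{opt}}\ell.\tag{6}$$

A *twin system* consists of a set $I\subseteq[k]$ and, for each $i\in I$, distinct secretaries $a_i,b_i\in G_i$ and a weight $w_i$, such that:

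- $\mathrm{opt}/(64k\sqrt\lambda)\le w_i\le\mathrm{opt}/\ell$ for every $i\in I$;
- $f(\{a_i:i\in J\})\ge w(J)$ and $f(\{b_i:i\in J\})\ge w(J)$ for every $J\subseteq I$;
- $w(I)\ge\mathrm{opt}/(16\sqrt\lambda)$.

Whether a twin system exists depends on $f$ and the partition, but not on the arrival times.

> **Doubling Algorithm:**
> 1. At time $1/3$, choose $\xi$ uniformly from $[0,\lambda]$, and let $\tau=2^{-\xi}\tau_{\max}$. Set $A\leftarrow\varnothing$, and $y_i\leftarrow0$ for all $i$.
> 2. Whenever a later secretary $s\in G_i$ arrives with $f_s(A)>2y_i$:
>    - (a) Give $s$ the weight $f_s(A)$, set $y_i$ to this weight, and add $s$ to $A$.
>    - (b) Hire $s$ if $y_i\ge\tau$ and $G_i$ is free.

**Lemma 4.3.** *If $\mathrm{opt}_\ell\le\mathrm{opt}/144$ and there is no twin system, then the Doubling Algorithm has $\mathbb E[f(R)]\ge\frac{\log_2\lambda}{70\lambda}\cdot\mathrm{opt}$.*

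*Proof.* Fix balanced times. The final set $A$ and the final values $y_i$ do not depend on $\xi$. Weights more than double within each part, so $f(A)\le2\sum_iy_i$. A member of $(OPT\setminus X)\cap G_i$ has marginal value at most $2y_i$ with respect to the final $A$. By (F2),
$$\mathrm{opt}/2\le f(OPT\setminus X)\le4\sum_iy_i.$$

The parts with $y_i<\mathrm{opt}/(64k)$ contribute at most $\mathrm{opt}/64$ to $\sum_iy_i$. The last members of $A$ from the different parts form a feasible set. So, by (F1), fewer than $\ell$ parts have $y_i>\mathrm{opt}/\ell$, and these contribute at most $\mathrm{opt}_\ell\le\mathrm{opt}/64$. Call the remaining parts *medium*. They contribute at least $3\,\mathrm{opt}/32$.

Consider the medium parts that have a second-to-last member of $A$ of weight at least $y_i/\sqrt\lambda$. They contribute less than $\mathrm{opt}/16$. Otherwise, by (F1), their last two members would form a twin system with $w_i=y_i/\sqrt\lambda$. Hence the other medium parts contribute at least $\mathrm{opt}/32$.

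In each of these other parts, the last member of $A$ is hired whenever $\tau\in[y_i/\sqrt\lambda,y_i]$. By (6), this interval lies inside $[\tau_{\min},\tau_{\max}]$, so it contains $\tau$ with probability $\log_2\lambda/(2\lambda)$. By (F1) and Lemma 2.1,
$$\mathbb E[f(R)]\ge\frac{17}{18}\cdot\frac{\log_2\lambda}{2\lambda}\cdot\frac{\mathrm{opt}}{32}\ge\frac{\log_2\lambda}{70\lambda}\cdot\mathrm{opt}.\qquad\square$$

### 4.3 Algorithm for Instances with Twins

Let $H=\lceil\log_2(4\lambda)\rceil$. The next algorithm keeps an estimate $\theta_i$ for each part. Whenever it raises an estimate, it hires with a small probability. Estimates that are much too large therefore produce value by themselves.

> **Probing Algorithm:**
> 1. At time $1/3$, set $\theta_i\leftarrow\tau_{\min}$ for all $i$.
> 2. During $[1/3,2/3)$, when a secretary $s$ of a free part $G_i$ arrives, let $y=\min\{f_s(R),\tau_{\max}\}$. If $y\ge2\theta_i$, *raise* $\theta_i$ to $y$, and hire $s$ with probability $1/(2\lambda)$.
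> 3. At time $2/3$, choose $\xi$ uniformly from $\{0,\dots,H\}$.
> 4. During $[2/3,1)$, hire a secretary $s$ of a free part $G_i$ if $f_s(R)\ge2^{-\xi}\theta_i$.

**Lemma 4.4.** *If $\mathrm{opt}_\ell\le\mathrm{opt}/144$ and there is a twin system, then the Probing Algorithm has $\mathbb E[f(R)]=\Omega\big(\mathrm{opt}/(\sqrt\lambda\ln\lambda)\big)$.*

*Proof.* Fix a twin system, and then fix balanced times. Until the last paragraph, expectations are over the random bits of the algorithm only.

Let $J$ consist of the $i\in I$ for which $a_i$ arrives in $[1/3,2/3)$ and $b_i$ arrives in $[2/3,1)$. Let $R'$ be the hired set at time $2/3$, and let $\theta_i$ denote the final estimates. Let $J'\subseteq J$ index the parts that are still free at time $2/3$. Each estimate is raised at most $\lambda$ times, so $\mathbb E[w(J')]\ge w(J)/2$. We split $J'$ into three classes.

*Low estimates.* Let $J_{\rm low}$ consist of the $i\in J'$ with $\theta_i\le w_i/4$. The part $G_i$ was free when $a_i$ arrived. Whether or not $a_i$ caused a raise, its value $y$ was less than $2\theta_i\le w_i/2$. Since $\tau_{\max}\ge w_i$ by (6), submodularity gives $f_{a_i}(R')<w_i/2$. By (F2) and the definition of a twin system, $w(J_{\rm low})\le f(R')+w(J_{\rm low})/2$. Thus $w(J_{\rm low})\le2f(R')$.

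*High estimates.* Let $J_{\rm high}$ consist of the $i\in J'$ with $\theta_i>2\lambda w_i$. Each such estimate was raised, since $\tau_{\min}\le w_i$ by (6). Given the past, a raise to $y$ increases $f(R)$ by at least $y/(2\lambda)$ in expectation. Hence,
$$\mathbb E[w(J_{\rm high})]\le\mathbb E\Big[\sum_{\text{raises}}\frac y{2\lambda}\Big]\le\mathbb E[f(R')].$$

*Other estimates.* For every remaining $i\in J'$, there is a $t\in\{0,\dots,H\}$ with $w_i/4<2^{-t}\theta_i\le w_i/2$. Put $i$ into the class $J_t$. Condition on the run before time $2/3$, and let $R_t$ be the output when $\xi=t$.

A part of $J_t$ that hires in this run gains more than $w_i/4$. So these parts have total weight at most $4f(R_t)$. A part of $J_t$ that does not hire has rejected $b_i$, and hence $f_{b_i}(R_t)<w_i/2$. As for the low estimates, these parts have total weight at most $2f(R_t)$. Therefore $w(J_t)\le6f(R_t)$, and
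$$\mathbb E\Big[\sum_{t=0}^Hw(J_t)\Big]\le6(H+1)\,\mathbb E[f(R)].$$

Adding the three bounds gives $w(J)/2\le(6H+9)\,\mathbb E[f(R)]$.

Now let the times be random. By pairwise independence, each $i\in I$ belongs to $J$ with probability $1/9$. By Lemma 2.1, with probability at least $1/9-1/18=1/18$ it belongs to $J$ and the times are balanced. Consequently,
$$\mathbb E[f(R)]\ge\frac{w(I)}{36(6H+9)}\ge\frac{\mathrm{opt}}{576\sqrt\lambda\,(6H+9)}.\qquad\square$$

The three lemmata cover all instances.

*Proof of Theorem 4.1.* Run each of the three algorithms with probability $1/3$. All of them keep $R$ feasible and make polynomially many queries. If $\mathrm{opt}_\ell>\mathrm{opt}/144$, then Lemma 4.2 gives a constant ratio. Otherwise, Lemma 4.3 or Lemma 4.4 applies. Since $1/(\sqrt\lambda\ln\lambda)=\Omega(\ln\lambda/\lambda)$, the ratio in every case is $\Omega(\ln\lambda/\lambda)=\Omega(\ln\ln x/\ln x)$. □

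## A SCS and SKS under Pairwise Independence

In SKS, each secretary has a cost $c(s)\ge0$, revealed on arrival, and a set is feasible if its total cost is at most 1. SCS is the special case of equal costs. We ignore secretaries whose cost exceeds 1. The argument below is that of [12, Appendix B] with different constants. Like the original, it solves an offline problem exactly.

**Observation A.1.** *With unlimited computation, SKS and SCS have $\Omega(1)$-competitive algorithms under pairwise independence.*

*Proof.* With probability $1/2$, run Step 1 of the Sampling Algorithm, which hires the best singleton with probability at least $1/4$. This suffices if some singleton has value above $\mathrm{opt}/144$, so assume that none does. Then Lemma 2.1 applies, as its proof does not use the constraint.

With the remaining probability, reject the set $X$ arriving before time $1/3$, and let $V$ be the largest value of a feasible subset of $X$. Hire every later secretary $s$ that fits in the budget and satisfies $f_s(R)\ge c(s)V/4$.

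For balanced times, $\mathrm{opt}/6\le V\le\mathrm{opt}$. If the final cost of $R$ is at least $1/2$, then $f(R)\ge V/8\ge\mathrm{opt}/48$. Otherwise, every member of $OPT\setminus X$ of cost at most $1/2$ has $f_s(R)\le c(s)\,\mathrm{opt}/4$, and at most one member of $OPT$ costs more than $1/2$. By (F2),
$$\mathrm{opt}/2\le f(R)+\mathrm{opt}/4+\mathrm{opt}/144,$$
so again $f(R)\ge\mathrm{opt}/48$. □
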